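# Quantum Alpha-Beta Divergence: Dilation, Data Processing and Associated Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The alpha-beta divergence between two densities depends on the dominating measure unless $\alpha+\beta=1$. We study its finite-dimensional quantum version, in which the two arguments and the dominating measure are three matrices that need not commute. For $\alpha,\beta\le1$ and $1<\alpha+\beta<2$, we prove that it is a limit of Petz $f$-divergences between larger matrices that depend linearly on these three. In particular, the quantum density power divergence and the sandwiched Rényi trace functional of order in $(1,2)$ are, up to constants, limits of ordinary relative entropies.

For $\alpha\beta\neq0$ and $\alpha+\beta\notin\{0,1\}$, it follows that the divergence is jointly convex in all three matrices, and decreases under every quantum channel, exactly when $\alpha,\beta\le1<\alpha+\beta$. This extends Lieb's concavity theorem. For the sandwiched functional of order in $(1,2]$ we obtain three further results: strong subadditivity relative to any positive definite quantum Markov chain, a universal recovery bound whose constant depends only on the order, and contraction at the rate given by any complete relative entropy inequality.

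**Keywords:** Alpha-beta divergence; density power divergence; Lieb concavity; sandwiched Rényi divergence; recovery map.

## 1 Introduction

Divergence measures are used both to fit statistical models and to quantify the information lost when data are processed. The first use has produced several robust families, including the density power divergence (DPD) [Basu et al., 1998], the alpha-beta (AB) divergence [Cichocki et al., 2011] and the S-divergence [Ghosh et al., 2017]. Roy et al. [2025] place these in one generalized alpha-beta (GAB) family, determine which generating functions give a valid divergence, and study the associated entropy.

The second use has relied mainly on $f$-divergences, above all on relative entropy. The AB divergence is an $f$-divergence only when $\alpha+\beta=1$. It is therefore natural to ask how much of information theory survives for the other members of the family. Matrices provide a demanding test. Already on the line $\alpha+\beta=1$, joint convexity is the content of the theorems of Lieb [1973] and Ando [1979]. Off this line the dominating measure enters as a third matrix.

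Several special cases have been studied.

- When the dominating matrix is the identity, the matrix DPD of order in $(1,2]$ is jointly convex [Chen and Tropp, 2014; Pitrik and Virosztek, 2015]. Zhang [2021] treats related trace functionals under unital channels.
- A logarithmic version, which is not jointly convex, is studied by Roy, Gayen et al. [2026].
- When one argument is zero, the divergence reduces to the sandwiched Rényi functional [Müller-Lennert et al., 2013; Wilde et al., 2014]. Its data processing inequality is known [Frank and Lieb, 2013; Beigi, 2013].

To our knowledge, the general three-matrix case has not been treated. We show that it can be reduced exactly to the theory of $f$-divergences. The key contributions are as follows.

1. For $\alpha,\beta\le1$ and $1<\alpha+\beta<2$, we represent the AB divergence as a limit of $f$-divergences of linear dilations of its arguments (Theorem 4.1).
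2. For $\alpha\beta\ne0$ and $\alpha+\beta\notin\{0,1\}$, we find the exact region of joint convexity and data processing (Theorem 4.2).
3. We transfer strong subadditivity, universal recovery and complete contraction bounds from relative entropy to the sandwiched functional of order in $(1,2]$ (Theorems 5.1–5.3).

Section 2 collects the known results that we use, and Section 3 defines the divergence. Sections 4 and 5 state the results, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

All Hilbert spaces are finite dimensional. The matrices $\rho,\sigma$ are positive semidefinite and $\omega$ is positive definite. They have unit trace only when called states. Schatten norms are written $\|\cdot\|_p$.

A channel $\Phi$ is a completely positive, trace-preserving map. We restrict its output space to the support of $\Phi\omega$, which supports all its outputs. Thus $\Phi\omega>0$.

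Let $E_a(A)$ be the spectral projection of $A$ for the eigenvalue $a$. As in Nussbaum and Szkoła [2009], we use the nonnegative weights
$$w_{A,B}(a,b)=\operatorname{Tr}E_a(A)E_b(B).$$
Throughout, $\tau=\alpha+\beta$.

### 2.2 Existing divergence measures

Let $\kappa$ be a positive measure on $(0,\infty)$ with $\int(1+\lambda)^{-1}\kappa(d\lambda)<\infty$. The function
$$f(z)=\int\frac{(z-1)^2}{z+\lambda}\,\kappa(d\lambda)\tag{1}$$
is operator convex. Its Petz divergence between positive definite matrices is
$$S_f(M\|M')=\sum_{t,t'}t'f(t/t')\,w_{M,M'}(t,t').$$
The choice $\kappa(d\lambda)=\lambda(1+\lambda)^{-2}d\lambda$ gives $f(z)=z\log z-z+1$ and the relative entropy
$$S(M\|M')=\operatorname{Tr}(M\log M-M\log M'-M+M').$$

We use three published results.

**(K1)** $S_f$ is jointly convex and does not increase under channels. For any fixed matrix $Z$, joint convexity also holds with the weights $\operatorname{Tr}Z^*E_t(M)ZE_{t'}(M')$ [Petz, 1986; see also Lesniewski and Ruskai, 1999].

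**(K2)** The entropy $H(M)=-\operatorname{Tr}M\log M$ of a tripartite positive matrix and its marginals satisfies $H(M_{123})+H(M_2)\le H(M_{12})+H(M_{23})$ [Lieb and Ruskai, 1973].

**(K3)** Define the channel
$$\mathcal R_{\omega,\Phi}(Y)=\int_{\mathbb R}\frac{\pi/2}{1+\cosh\pi t}\;\omega^{\frac{1+it}2}\,\Phi^*\!\Big((\Phi\omega)^{-\frac{1+it}2}Y(\Phi\omega)^{-\frac{1-it}2}\Big)\,\omega^{\frac{1-it}2}\,dt .$$
It satisfies $\mathcal R_{\omega,\Phi}\Phi\omega=\omega$. For every state $M$, with $\tilde M=\mathcal R_{\omega,\Phi}\Phi M$,
$$S(M\|\omega)-S(\Phi M\|\Phi\omega)\ge-2\log\|M^{1/2}\tilde M^{1/2}\|_1$$
[Junge et al., 2018].

## 3 Quantum Alpha-Beta divergence

### 3.1 Definition

Suppose $\alpha\beta\tau\ne0$. Using the symmetric weighting of Kosaki [1984], put
$$[\rho]_\omega=\omega^{\frac{1-\tau}{2\tau}}\rho\,\omega^{\frac{1-\tau}{2\tau}},\qquad A=[\rho]_\omega,\qquad B=[\sigma]_\omega .$$
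The quantum GAB divergence with generating function $\psi$ is
$$D^\psi_{\alpha,\beta}(\rho,\sigma\,|\,\omega)=\frac{\psi(\operatorname{Tr}A^\tau)}{\beta\tau}-\frac{\psi(\operatorname{Tr}A^\alpha B^\beta)}{\alpha\beta}+\frac{\psi(\operatorname{Tr}B^\tau)}{\alpha\tau}.\tag{2}$$
If an exponent is negative, we require $\rho,\sigma>0$. For diagonal matrices, (2) is the GAB divergence of Roy et al. [2025] between the densities $\rho/\omega$ and $\sigma/\omega$, with dominating measure $\omega$.

The quantum AB divergence $D_{\alpha,\beta}$ is the case $\psi(x)=x$. Equivalently,
$$D_{\alpha,\beta}(\rho,\sigma\,|\,\omega)=\sum_{a,b}d(a,b)\,w_{A,B}(a,b),\qquad d(a,b)=\frac{\alpha a^\tau+\beta b^\tau-\tau a^\alpha b^\beta}{\alpha\beta\tau}.\tag{3}$$
It satisfies the duality $D_{\alpha,\beta}(\rho,\sigma|\omega)=D_{\beta,\alpha}(\sigma,\rho|\omega)$.

### 3.2 Special cases

- For $\tau=1$, the matrix $\omega$ disappears and we obtain a Petz divergence.
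- For $\sigma=0$ and $\alpha,\beta>0$, we obtain $Q_\tau(\rho|\omega)/(\beta\tau)$, where $Q_\tau(\rho|\omega)=\operatorname{Tr}[\rho]_\omega^\tau$. For states, $(\tau-1)^{-1}\log Q_\tau$ is the sandwiched Rényi divergence.
- For $\alpha=1$, we obtain the Bregman divergence of $Q_\tau(\cdot|\omega)/(\tau(\tau-1))$. This is the quantum DPD of order $\tau$.
- For $\alpha=\beta$, we obtain the Hellinger-type quantity $2\tau^{-2}\|A^{\tau/2}-B^{\tau/2}\|_2^2$.

## 4 Theoretical analysis of the divergence

### 4.1 Key result: a linear dilation

Fix $1<\tau<2$ and let $\nu(dt)=\pi^{-1}\sin(\pi/\tau)\,t^{-1/\tau}dt$ on $(0,\infty)$. On an auxiliary space $\mathbb C^{n^2}$, define a matrix and a vector by
$$K_n=\operatorname{diag}(j/n)_{j=1}^{n^2},\qquad e_n=\Big(\nu\big((\tfrac{j-1}n,\tfrac jn]\big)^{1/2}\Big)_{j=1}^{n^2}.$$
The dilation of $(\rho,\omega)$ is the positive definite matrix
$$\Lambda_n(\rho,\omega)=e_ne_n^*\otimes\rho+K_n\otimes\omega .$$
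It is linear in $(\rho,\omega)$, and every channel satisfies
$$(\mathrm{id}\otimes\Phi)\Lambda_n(\rho,\omega)=\Lambda_n(\Phi\rho,\Phi\omega).\tag{4}$$

**Theorem 4.1.** *Let $\alpha,\beta\le1$ and $1<\tau<2$. There is a function $f$ of the form (1), depending only on $(\alpha,\beta)$, such that in every dimension and for all $\rho,\sigma\ge0$ and $\omega>0$,*
$$D_{\alpha,\beta}(\rho,\sigma\,|\,\omega)=\lim_{n\to\infty}S_f\big(\Lambda_n(\rho,\omega)\,\|\,\Lambda_n(\sigma,\omega)\big).\tag{5}$$
*For $\alpha=1$ one can take $S_f=\frac{\sin\pi\beta}{\pi\beta\tau}S$. In particular,*
$$Q_\tau(\rho\,|\,\omega)=\frac{\sin\pi(\tau-1)}{\pi}\lim_{n\to\infty}S\big(\Lambda_n(\rho,\omega)\,\|\,K_n\otimes\omega\big).\tag{6}$$

The fractional power of $\omega$ arises from the resolvent of the dilation. Compressed along $e_n$, the matrix $(\xi+\Lambda_n)^{-1}$ converges to $(\rho+\xi^{1/\tau}\omega^{1-1/\tau})^{-1}$, which is congruent to a resolvent of $[\rho]_\omega$.

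**Remark 4.1.** Building on the integral formula of Frenkel [2023], Hirche and Tomamichel [2024] obtain the sandwiched Rényi divergence from another family of quantum $f$-divergences by regularizing over tensor powers. Formula (6) uses a single copy of $\rho$ and $\omega$.

### 4.2 Necessary and sufficient conditions

**Theorem 4.2.** *Let $\alpha\beta\ne0$ and $\tau\notin\{0,1\}$. The following are equivalent.*

1. *In every dimension, $D_{\alpha,\beta}(\rho,\sigma|\omega)$ is jointly convex in the positive definite matrices $(\rho,\sigma,\omega)$.*
2. *For every channel $\Phi$ and all positive definite $\rho,\sigma,\omega$,*
$$D_{\alpha,\beta}(\Phi\rho,\Phi\sigma\,|\,\Phi\omega)\le D_{\alpha,\beta}(\rho,\sigma\,|\,\omega).\tag{7}$$
3. *$\alpha\le1$, $\beta\le1$ and $\alpha+\beta>1$.*

Under condition 3, both inequalities extend to semidefinite $\rho,\sigma$ by continuity. The next two consequences do not involve a dominating matrix.

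**Corollary 4.3.** *Let $\alpha,\beta\le1<\tau$.*

*(a) For every matrix $Z$, the following function of $A,B\ge0$ is jointly convex:*
$$\alpha\operatorname{Tr}Z^*A^\tau Z+\beta\operatorname{Tr}ZB^\tau Z^*-\tau\operatorname{Tr}Z^*A^\alpha ZB^\beta .$$

*(b) If $T$ is completely positive and $\|TA\|_\tau\le\|A\|_\tau$ for all $A\ge0$, then*
$$D_{\alpha,\beta}(TA,TB\,|\,I)\le D_{\alpha,\beta}(A,B\,|\,I)\qquad(A,B\ge0).$$

As $\tau\downarrow1$, the first two terms in (a) become linear and we recover Lieb's concavity theorem. With $\alpha=\beta$, part (b) says that $Y\mapsto(T(Y^{2/\tau}))^{\tau/2}$ is nonexpansive on positive matrices in the Hilbert–Schmidt norm.

In the same parameter region, noncommutativity puts no further restriction on the generating function.

**Corollary 4.4.** *Let $\alpha,\beta\le1<\tau$, and let $\psi$ be continuous and nondecreasing on $[0,\infty)$. Suppose that $D^\psi_{\alpha,\beta}$ satisfies (7) for all stochastic matrices and all diagonal $\rho,\sigma\ge0$, $\omega>0$, with no normalization imposed. Then it satisfies (7) for all channels and all $\rho,\sigma\ge0$, $\omega>0$.*

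## 5 Properties of the associated entropy

The entropy attached to $D_{\alpha,\beta}$ is built from the functional $Q_\tau$. Formulas (5) and (6) let us treat this functional as a relative entropy.

### 5.1 Convexity and strong subadditivity

Call $\omega_{123}>0$ a quantum Markov chain if
$$\log\omega_{123}+\log\omega_2=\log\omega_{12}+\log\omega_{23}.$$

**Theorem 5.1.** *Let $1<\tau\le2$.*

*(a) For every channel $\Phi$ and every $\omega>0$, the loss $\rho\mapsto Q_\tau(\rho|\omega)-Q_\tau(\Phi\rho|\Phi\omega)$ is convex on $\rho\ge0$.*

*(b) If $\omega_{123}>0$ is a quantum Markov chain, then every $\rho_{123}\ge0$ satisfies*
$$Q_\tau(\rho_{123}|\omega_{123})+Q_\tau(\rho_2|\omega_2)\ge Q_\tau(\rho_{12}|\omega_{12})+Q_\tau(\rho_{23}|\omega_{23}).$$

For maximally mixed $\omega$, part (b) is the inequality of Pitrik and Virosztek [2015]. Dividing by $\tau-1$ and letting $\tau\downarrow1$ gives back (K2). The inequality concerns $Q_\tau$ itself, not its logarithm.

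### 5.2 Universal recovery

Jenčová [2017] proved that if a channel preserves $Q_\tau(\rho|\omega)$, then it can be reversed on $\rho$ and $\omega$. The quantitative bounds of Gao and Wilde [2021] have constants that depend on the states. The quadratic case $\tau=2$ is treated by Cree and Sorce [2022] and Gao et al. [2024]. The next bound covers all orders in $(1,2]$, with a constant free of the states, the channel and the dimension.

**Theorem 5.2.** *Let $1<\tau\le2$, $\rho\ge0$, $\omega>0$, and let $\Phi$ be a channel. Put $\tilde\rho=\mathcal R_{\omega,\Phi}\Phi\rho$. Then*
$$Q_\tau(\rho|\omega)-Q_\tau(\Phi\rho|\Phi\omega)\ \ge\ \frac{\tau-1}{2\pi}\,\Big\|[\rho]_\omega^{\tau/2}-[\tilde\rho]_\omega^{\tau/2}\Big\|_2^2 .\tag{8}$$
*If $\rho$ and $\omega$ are states, the right side is at least $\dfrac{\tau^2(\tau-1)}{8\pi}\|\rho-\tilde\rho\|_1^2$.*

The recovery channel depends on neither $\rho$ nor $\tau$. The remainder in (8) is itself a multiple of an AB divergence, with $\alpha=\beta=\tau/2$.

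### 5.3 Rates of contraction

**Theorem 5.3.** *Let $\omega>0$ be a state, $\Phi$ a channel and $\eta\ge0$. Suppose that*
$$S\big((\mathrm{id}\otimes\Phi)M\,\|\,M_0\otimes\Phi\omega\big)\le\eta\,S(M\,\|\,M_0\otimes\omega)\tag{9}$$
*for every auxiliary system $0$ and every positive definite joint state $M$, where $M_0$ is its auxiliary marginal. Then, for every state $\rho$ and $1<\tau\le2$,*
$$Q_\tau(\Phi\rho|\Phi\omega)-1\le\eta\,\big(Q_\tau(\rho|\omega)-1\big).$$

For a quantum Markov semigroup converging to $\omega$, condition (9) with $\eta=e^{-ct}$ is the complete modified logarithmic Sobolev inequality [Gao and Rouzé, 2022]. The conclusion is the integrated form of the quantum Beckner inequalities of Li and Lu [2023], with no loss in the rate. For classical semigroups, Adamczak et al. [2022] derived Beckner inequalities from the modified logarithmic Sobolev inequality.

## 6 Discussion

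For $\alpha,\beta\le1$ and $1<\alpha+\beta<2$, the AB divergence is a limit of $f$-divergences on an enlarged space, where the dominating measure is added as a background term. This explains why it obeys inequalities usually associated with relative entropy.

Our results are limited to finite dimensions and completely positive maps. Section 5 makes no claim for orders outside $(1,2]$, and the constant in (8) has not been optimized. Extensions to positive maps and to von Neumann algebras are not addressed here.

## Appendix A: Proofs

### A.1 The limit of an $f$-divergence along the dilation

In A.1 and A.2 we assume $1<\tau<2$. Powers take their principal values. We use the beta integral
$$\int_0^\infty\frac{r^{p-1}\,dr}{r+\zeta}=\frac{\pi\zeta^{p-1}}{\sin\pi p}\qquad(0<p<1,\ |\arg\zeta|<\pi).\tag{10}$$
By partial fractions, it gives
$$\int_0^\infty\frac{r^{\tau-1}\,dr}{(r+\zeta)(r+\zeta')}=\frac{\pi F_0(\zeta,\zeta')}{\sin\pi(\tau-1)},\qquad F_0(\zeta,\zeta')=\frac{\zeta^{\tau-1}-\zeta'^{\,\tau-1}}{\zeta-\zeta'}.\tag{11}$$
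Here $F_0$ is extended to the diagonal by continuity, and one of $\zeta,\zeta'$ may be zero.

For nonnegative arguments that are not both zero, and with $\ell=\lambda^{1/\tau}$, define
$$F(x,y)=\frac{x^\tau+y^\tau}{x^2+y^2-2xy\cos(\pi/\tau)},\qquad J_\lambda(a,b)=\frac{\tau\sin(\pi/\tau)}{\sin\pi(\tau-1)}\,\frac{F(a/\ell,b)}{\ell}.$$
On $[0,\infty)^2\setminus\{0\}$, both $F$ and $F_0$ are continuous, positive and homogeneous of degree $\tau-2$. Hence
$$F(x,y)\asymp F_0(x,y)\asymp(x+y)^{\tau-2},\tag{12}$$
with constants depending only on $\tau$.

Put $\chi=\pi/(2\tau)$. We claim that
$$\frac1{2\pi}\int_{\mathbb R}\frac{ds}{(a+(i\lambda s)^{1/\tau})(b+(-is)^{1/\tau})}
=\frac\tau\pi\operatorname{Re}\int_0^\infty\frac{r^{\tau-1}\,dr}{(a+\ell re^{i\chi})(b+re^{-i\chi})}=J_\lambda(a,b).\tag{13}$$
The first equality is the substitution $|s|=r^\tau$. For the second, apply (11) with $\zeta=xe^{-i\chi}$ and $\zeta'=ye^{i\chi}$, where $x=a/\ell$ and $y=b$. Then $|\zeta-\zeta'|^2$ is the denominator of $F(x,y)$, and
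$$\operatorname{Re}\big[(\zeta^{\tau-1}-\zeta'^{\,\tau-1})\overline{(\zeta-\zeta')}\big]=(x^\tau+y^\tau)\cos((2-\tau)\chi)-(x^{\tau-1}y+xy^{\tau-1})\cos(\tau\chi).$$
Since $\cos(\tau\chi)=0$ and $\cos((2-\tau)\chi)=\sin(\pi/\tau)$, the claim follows.

**Lemma A.1.** *Let $f$ have the form (1), and let $A=[\rho]_\omega$, $B=[\sigma]_\omega$. Then*
$$\lim_{n\to\infty}S_f\big(\Lambda_n(\rho,\omega)\|\Lambda_n(\sigma,\omega)\big)=\sum_{a\ne b}(a-b)^2w_{A,B}(a,b)\int J_\lambda(a,b)\,\kappa(d\lambda),$$
*provided the right side is finite.*

*Proof. Step 1: resolvents.* Let $V=e_n\otimes I$ and $W=\omega^{1-1/\tau}$, so that $\Lambda_n(\rho,\omega)=V\rho V^*+K_n\otimes\omega$. For $\xi\ne0$ with $\operatorname{Re}\xi\ge0$, set
$$m_n(\xi)=V^*(\xi+K_n\otimes\omega)^{-1}V=\int_0^n\Big(\xi+\tfrac{\lceil nt\rceil}{n}\,\omega\Big)^{-1}\nu(dt).$$
Dominated convergence and (10), with $p=1-1/\tau$, give $m_n(\xi)\to\xi^{-1/\tau}W^{-1}$. For $\xi>0$ we also have $0<m_n(\xi)\le\xi^{-1/\tau}W^{-1}$.

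Let $R_n^\rho(\xi)=V^*(\xi+\Lambda_n(\rho,\omega))^{-1}V$. The resolvent identity gives $(I+m_n\rho)R_n^\rho=m_n$. This is the matrix form of the Aronszajn–Krein formula for rank-one perturbations [see Simon, 1995]. Therefore
$$R_n^\rho(\xi)\longrightarrow R^\rho(\xi):=(\rho+\xi^{1/\tau}W)^{-1}=W^{-1/2}(A+\xi^{1/\tau})^{-1}W^{-1/2}.$$
For $\xi>0$, moreover, $0<R_n^\rho(\xi)=(\rho+m_n(\xi)^{-1})^{-1}\le R^\rho(\xi)$.

*Step 2: a two-variable transform.* Write $M=\Lambda_n(\rho,\omega)$, $M'=\Lambda_n(\sigma,\omega)$ and $X=\rho-\sigma$. We have
$$M-M'=VXV^*,\qquad E_t(M)(M-M')E_{t'}(M')=(t-t')E_t(M)E_{t'}(M').$$
It follows that
$$G_n(\xi,\xi'):=\sum_{t,t'}\frac{(t-t')^2w_{M,M'}(t,t')}{(t+\xi)(t'+\xi')}=\operatorname{Tr}X^*R_n^\rho(\xi)XR_n^\sigma(\xi').$$
Since $W^{-1/2}XW^{-1/2}=A-B$, Step 1 shows that $G_n$ converges pointwise to
$$G(\xi,\xi')=\sum_{a\ne b}\frac{(a-b)^2w_{A,B}(a,b)}{(a+\xi^{1/\tau})(b+\xi'^{\,1/\tau})}.$$
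It also shows that $G_n\le G$ at positive arguments. As $|t+is|\ge(t+|s|)/\sqrt2$, we obtain
$$|G_n(i\lambda s,-is)|\le2G_n(\lambda|s|,|s|)\le2G(\lambda|s|,|s|).\tag{14}$$

*Step 3: integration.* Let $f_\lambda(z)=(z-1)^2/(z+\lambda)$. The residue formula
$$\frac1{t+\lambda t'}=\frac1{2\pi}\int_{\mathbb R}\frac{ds}{(t+i\lambda s)(t'-is)}$$
gives
$$S_{f_\lambda}(M\|M')=\frac1{2\pi}\int_{\mathbb R}G_n(i\lambda s,-is)\,ds .$$
Put $L_\lambda=\sum_{a\ne b}(a-b)^2w_{A,B}(a,b)J_\lambda(a,b)$. By (11) and (12), the integral over $s$ of the right side of (14) is at most $C_\tau L_\lambda$, where $C_\tau$ depends only on $\tau$.

Dominated convergence and (13) now give $S_{f_\lambda}(M\|M')\to L_\lambda$. We also have $0\le S_{f_\lambda}(M\|M')\le C_\tau L_\lambda$ for all $n$ and $\lambda$. Since $S_f=\int S_{f_\lambda}\,\kappa(d\lambda)$, a second application of dominated convergence finishes the proof. ∎

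### A.2 A positive representing measure

**Lemma A.2.** *Let $\alpha,\beta\le1$ and $1<\tau<2$. There is a positive measure $\kappa$, admissible in (1), such that*
$$d(a,b)=(a-b)^2\int J_\lambda(a,b)\,\kappa(d\lambda)\qquad(a,b\ge0,\ a\ne b).\tag{15}$$
*For $\alpha=1$ one can take $\kappa(d\lambda)=\frac{\sin\pi\beta}{\pi\beta\tau}\,\lambda(1+\lambda)^{-2}d\lambda$.*

*Proof. Step 1: Mellin transforms.* The hypotheses imply $\alpha,\beta>0$. Let $v$ range over the nonempty interval $(\alpha-1,1-\beta)$. Then $\alpha-v$ and $\beta+v$ lie in $(0,1)$, and $|v|<1$.

Insert the middle expression of (13) and apply (10), first in $a$ and then in $r$. The double integral converges absolutely, and we get
$$\int_0^\infty a^{v-\alpha}J_\lambda(a,1)\,da=\pi\tau\,\lambda^{(v-\alpha)/\tau}\,\frac{\sin(\pi(\alpha-v)/\tau)}{\sin\pi(\alpha-v)\,\sin\pi(\beta+v)}.\tag{16}$$
Here we used $\cos(\chi(2v+\beta-\alpha))=\sin(\pi(\alpha-v)/\tau)$.

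For $|p|<1$, folding $(1,\infty)$ onto $(0,1)$ and expanding $(1-a)^{-2}$ gives
$$\int_0^\infty\frac{a^p-1-p\log a}{(a-1)^2}\,da=\sum_{k\ge1}\frac{2p^2}{k^2-p^2}=1-\pi p\cot\pi p .$$
Combine the cases $p=\beta+v$, $v-\alpha$ and $v$ with coefficients $\alpha$, $\beta$ and $-\tau$. The constant and logarithmic terms cancel, leaving
$$\int_0^\infty\frac{a^{v-\alpha}d(a,1)}{(a-1)^2}\,da=\frac{\pi}{\alpha\beta\tau}\Big[\tau v\cot\pi v-\alpha(\beta+v)\cot\pi(\beta+v)-\beta(\alpha-v)\cot\pi(\alpha-v)\Big].\tag{17}$$
Because $\tau v=\alpha(\beta+v)-\beta(\alpha-v)$, the bracket equals $h(v)/[\sin\pi(\alpha-v)\sin\pi(\beta+v)]$, where
$$h(v)=\frac{\alpha(\beta+v)\sin\pi\beta\,\sin\pi(\alpha-v)-\beta(\alpha-v)\sin\pi\alpha\,\sin\pi(\beta+v)}{\sin\pi v}.\tag{18}$$
Comparing (16) and (17), we seek a positive measure with
$$\int\lambda^{(v-\alpha)/\tau}\kappa(d\lambda)=\frac{h(v)}{\alpha\beta\tau^2\sin(\pi(\alpha-v)/\tau)}.\tag{19}$$

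*Step 2: the edges.* If $\alpha=1$, then $h(v)=(\beta+v)\sin\pi\beta$. The measure in the statement satisfies (19), by the formula $\int_0^\infty\lambda^p(1+\lambda)^{-2}d\lambda=\pi p/\sin\pi p$ with $p=(\beta+v)/\tau$.

If $\beta=1$, then $h(v)=(\alpha-v)\sin\pi\alpha$. The same formula with $p=(v-\alpha)/\tau$ shows that $\kappa(d\lambda)=\frac{\sin\pi\alpha}{\pi\alpha\tau}(1+\lambda)^{-2}d\lambda$ satisfies (19).

*Step 3: the interior.* Let $\alpha,\beta<1$. Expanding the sines in (18) gives
$$h(v)=c\,v\cot\pi v+(\text{an affine function of }v),\qquad c=\tau\sin\pi\alpha\,\sin\pi\beta>0 .$$
Formula (18) also shows that $h(\alpha)=h(-\beta)=0$. Hence the meromorphic function
$$g(v)=\frac{h(v)}{(\alpha-v)(\beta+v)}$$
has only simple poles, at the nonzero integers. It tends to zero uniformly on the circles $|v|=k+\frac12$. By Cauchy's theorem it equals the sum of its principal parts:
$$g(v)=\frac c\pi\sum_{k\ge1}\left[\frac{k}{(k-\alpha)(k+\beta)}\,\frac1{k-v}+\frac{k}{(k+\alpha)(k-\beta)}\,\frac1{k+v}\right].$$
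Every coefficient is positive, and $(k\mp v)^{-1}=\int_0^\infty e^{\pm vr}e^{-kr}dr$. Thus, for $|v|<1$, $g(v)$ is the integral of $\lambda^{v/\tau}$ against a finite positive measure on $(0,\infty)$.

By the beta integral and the reflection formula, the right side of (19) equals
$$\frac{2}{\pi\alpha\beta}\;g(v)\int_0^\infty\lambda^{v/\tau}\,\frac{\lambda^{\beta/\tau}}{(1+\lambda)^3}\,d\lambda .$$
By multiplicative convolution, this is $\int\lambda^{v/\tau}\mu(d\lambda)$ for a finite positive measure $\mu$. Then $\kappa(d\lambda)=\lambda^{\alpha/\tau}\mu(d\lambda)$ satisfies (19). It is admissible because $\lambda^{\alpha/\tau}\le1+\lambda$.

*Step 4: inversion.* Put $U(a,b)=\int J_\lambda(a,b)\,\kappa(d\lambda)$. Tonelli's theorem, (16), (17), (19) and uniqueness of Mellin transforms give $U(a,1)=d(a,1)/(a-1)^2$ for almost every $a>0$. By homogeneity, (15) holds almost everywhere in the quadrant.

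Fatou's lemma then shows that $U(0,1)$ and $U(1,0)$ are finite. By (12), $J_\lambda(a,b)$ is at most a constant times $J_\lambda(0,b)$ if $b>0$, and at most a constant times $J_\lambda(a,0)$ if $a>0$. Dominated convergence makes $U$ continuous on $[0,\infty)^2\setminus\{0\}$. Hence (15) holds for all $a\neq b$. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Apply Lemma A.1 with the measure of Lemma A.2. By (3), the limit is $D_{\alpha,\beta}(\rho,\sigma|\omega)$. For $\alpha=1$, the measure is the stated multiple of the one that represents $S$. Taking $\sigma=0$ then gives (6). ∎

*Proof of Theorem 4.2.* Assume condition 3. If $\tau<2$, then (5), (K1) and linearity of $\Lambda_n$ give joint convexity. Applying (K1) to $\mathrm{id}\otimes\Phi$ and using (4) gives (7). The remaining point $\alpha=\beta=1$ follows by continuity in the parameters.

Conversely, each of conditions 1 and 2 makes $d$ convex on $(0,\infty)^2$. For condition 1, take dimension one and $\omega=1$. For condition 2, take $\Phi=\operatorname{Tr}$ and
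$$\omega=\operatorname{diag}(p,1-p),\qquad\rho=\omega\operatorname{diag}(a_1,a_2),\qquad\sigma=\omega\operatorname{diag}(b_1,b_2).$$
Now
$$\partial_a^2d(a,b)=a^{\tau-2}\Big[\frac{\tau-1}\beta+\frac{1-\alpha}\beta\Big(\frac ba\Big)^\beta\Big].$$
The quantity $(b/a)^\beta$ takes every positive value. Convexity therefore forces $(\tau-1)/\beta>0$ and $(1-\alpha)/\beta\ge0$. By duality, the same holds with $\alpha$ and $\beta$ interchanged.

If $\tau<1$, then $\alpha,\beta<0$, which contradicts $(1-\alpha)/\beta\ge0$. So $\tau>1$. It follows that $\alpha,\beta>0$, and then that $\alpha,\beta\le1$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 4.3.* (a) By continuity, assume $\tau<2$. Take $\omega=I$, $\rho=A$ and $\sigma=B$. In the proof of Lemma A.1, use the weights of (K1) associated with $I\otimes Z$. We have
$$M(I\otimes Z)-(I\otimes Z)M'=V(AZ-ZB)V^*.$$
So that proof applies unchanged with $X=AZ-ZB$, and the limiting weights are $\operatorname{Tr}Z^*E_a(A)ZE_b(B)$. By Lemma A.2, the limit is the function in (a) divided by $\alpha\beta\tau$. It is convex by (K1).

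(b) Let $N(T)=\max\{\|TA\|_\tau:A\ge0,\ \|A\|_\tau=1\}$. We prove the inequality for every completely positive $T$, with the factor $N(T)^\tau$ on the right. After adding $\varepsilon\operatorname{Tr}(\cdot)I$ and rescaling, it suffices to treat the case where $N(T)=1$ and both $T$ and $T^*$ send nonzero positive matrices to positive definite ones.

Let $C$ attain the maximum, and put $C'=TC$ and $Y=T^*(C'^{\,\tau-1})>0$. Hölder's inequality gives $\operatorname{Tr}YA\le\|A\|_\tau$ for all $A\ge0$, with equality at $C$. Its equality case gives $Y=C^{\tau-1}$, so $C>0$. Define
$$\omega=C^\tau,\qquad\Phi\rho=C'^{\,(\tau-1)/2}\,T([\rho]_\omega)\,C'^{\,(\tau-1)/2}.$$
Then $\Phi$ is a channel, $\Phi\omega=C'^{\,\tau}$ and $[\Phi\rho]_{\Phi\omega}=T([\rho]_\omega)$. The assertion is now (7). ∎

*Proof of Corollary 4.4.* Let $(x,y,z)=(\operatorname{Tr}A^\tau,\operatorname{Tr}B^\tau,\operatorname{Tr}A^\alpha B^\beta)$. Use primes for the same objects after the channel. Applying (7) to $(s\rho,t\sigma)$ gives
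$$\alpha s^\tau(x-x')+\beta t^\tau(y-y')\ge\tau s^\alpha t^\beta(z-z')\qquad(s,t\ge0).$$
Hence $x\ge x'$ and $y\ge y'$. Optimizing over $s,t$ gives
$$z\le z^*:=z'+(x-x')^{\alpha/\tau}(y-y')^{\beta/\tau}.$$

The triple $(x',y',z')$ is realized classically by the dominating measure $w_{A',B'}$, restricted to its support, and the densities $a$ and $b$. Add a point of dominating mass $\varepsilon$ at which the densities are $((x-x')/\varepsilon)^{1/\tau}$ and $((y-y')/\varepsilon)^{1/\tau}$. The triple becomes $(x,y,z^*)$.

Now merge the new point with one of the old points. Since $\tau>1$, all three masses of the new point vanish as $\varepsilon\downarrow0$. The merged triple therefore tends to $(x',y',z')$.

By the classical hypothesis and continuity of $\psi$, the value of (2) at $(x',y',z')$ is at most its value at $(x,y,z^*)$. Since $\psi$ is nondecreasing, this is at most its value at $(x,y,z)$. ∎

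### A.5 Proofs for Section 5

In each proof we assume $\tau<2$. The case $\tau=2$ follows by continuity.

*Proof of Theorem 5.1.* (a) For $\rho,\sigma>0$, the loss at $\rho$ minus its tangent approximation at $\sigma$ equals
$$\tau(\tau-1)\big[D_{1,\tau-1}(\rho,\sigma|\omega)-D_{1,\tau-1}(\Phi\rho,\Phi\sigma|\Phi\omega)\big].$$
This is nonnegative by (7), so the loss is convex.

(b) Label the auxiliary system $0$ and put $M=\Lambda_n(\rho_{123},\omega_{123})$. For $J\subset\{1,2,3\}$, the marginal $M_{0J}$ is $\Lambda_n(\rho_J,\omega_J)$. Thus
$$S(M_{0J}\|K_n\otimes\omega_J)=-H(M_{0J})-\operatorname{Tr}M\log\omega_J+(\text{terms independent of }J).$$
Add these expressions for $J=123$ and $J=2$, and subtract those for $J=12$ and $J=23$. The logarithms of the $\omega_J$ cancel by the Markov condition. What remains is
$$H(M_{012})+H(M_{023})-H(M_{0123})-H(M_{02}).$$
This is nonnegative by (K2), with $02$ as the middle system. Let $n\to\infty$ and apply (6). ∎

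*Proof of Theorem 5.2.* Let $M=\Lambda_n(\rho,\omega)$ and $m=\operatorname{Tr}M$. In the definition of the recovery channel, the powers of $K_n$ cancel, so
$$\mathcal R_{K_n\otimes\omega,\;\mathrm{id}\otimes\Phi}=\mathrm{id}\otimes\mathcal R_{\omega,\Phi}.$$
The matrix recovered from $M$ is therefore $\tilde M=\Lambda_n(\tilde\rho,\omega)$, which also has trace $m$. Define
$$\Delta_n=S(M\|K_n\otimes\omega)-S\big(\Lambda_n(\Phi\rho,\Phi\omega)\|K_n\otimes\Phi\omega\big).$$
Apply (K3) to $M/m$ and use $-\log x\ge1-x$. This gives
$$\Delta_n\ge2m-2\|M^{1/2}\tilde M^{1/2}\|_1=\|Y\|_2^2,$$
where $Y=M^{1/2}-\tilde M^{1/2}U$ for a suitable unitary $U$.

We have $M-\tilde M=M^{1/2}Y^*+YU^*\tilde M^{1/2}$. By the Cauchy–Schwarz inequality, every matrix $Z$ satisfies
$$|\operatorname{Tr}Z^*(M-\tilde M)|^2\le2\|Y\|_2^2\,\operatorname{Tr}Z^*(MZ+Z\tilde M).$$
Choose $Z$ to solve $MZ+Z\tilde M=M-\tilde M$. Both traces then equal $S_{f_1}(M\|\tilde M)$, where $f_1(z)=(z-1)^2/(z+1)$. Hence $\Delta_n\ge\frac12S_{f_1}(M\|\tilde M)$.

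Let $n\to\infty$. Use (6) on the left and Lemma A.1, with $\kappa=\delta_1$, on the right. With $A=[\rho]_\omega$ and $B=[\tilde\rho]_\omega$, we obtain
$$Q_\tau(\rho|\omega)-Q_\tau(\Phi\rho|\Phi\omega)\ge\frac{\tau\sin(\pi/\tau)}{2\pi}\sum_{a\ne b}(a-b)^2F(a,b)\,w_{A,B}(a,b).$$
Put $\gamma=\tau/2\le1$. Then $|a-b|/(a+b)\ge|a^\gamma-b^\gamma|/(a^\gamma+b^\gamma)$, and so
$$(a-b)^2F(a,b)\ge\frac{(a-b)^2(a^\tau+b^\tau)}{(a+b)^2}\ge\tfrac12(a^\gamma-b^\gamma)^2 .$$
Also $\sin(\pi/\tau)=\sin(\pi(1-1/\tau))\ge2(\tau-1)/\tau$. Together these prove (8).

For the last assertion, measure in an eigenbasis of $\rho-\tilde\rho$. Let $\mathbb E$ denote expectation under the outcome distribution of $\omega$. Let $p,q$ be the densities of the other two outcome distributions with respect to it, and put $r=(p+q)/2$.

Convexity of $t^{\gamma-1}$ gives $\gamma|p-q|\le r^{1-\gamma}|p^\gamma-q^\gamma|$. Jensen's inequality gives $\mathbb E\,r^{2-\tau}\le1$. By Cauchy–Schwarz, followed by (7) with $\alpha=\beta=\gamma$,
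$$\gamma^2\|\rho-\tilde\rho\|_1^2=\gamma^2(\mathbb E|p-q|)^2\le\mathbb E(p^\gamma-q^\gamma)^2\le\|A^\gamma-B^\gamma\|_2^2 .\qquad∎$$

*Proof of Theorem 5.3.* By homogeneity, (9) holds for unnormalized $M$. Take $M=\Lambda_n(\rho,\omega)$. Since $\rho$ and $\omega$ are states, $M_0=e_ne_n^*+K_n$. Hence
$$M_0\otimes\omega=\Lambda_n(\omega,\omega),\qquad M_0\otimes\Phi\omega=\Lambda_n(\Phi\omega,\Phi\omega).$$
Letting $n\to\infty$ in (9) and applying Theorem 4.1 with $\alpha=1$ gives
$$D_{1,\tau-1}(\Phi\rho,\Phi\omega|\Phi\omega)\le\eta\,D_{1,\tau-1}(\rho,\omega|\omega).$$
Finally, $[\omega]_\omega=\omega^{1/\tau}$ and $\operatorname{Tr}[\rho]_\omega\,\omega^{1-1/\tau}=1$. Therefore $\tau(\tau-1)D_{1,\tau-1}(\rho,\omega|\omega)=Q_\tau(\rho|\omega)-1$, and the same identity holds after applying $\Phi$. ∎
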